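# The unimodal MLE of a probability mass function on the integers: an exact criterion for the root-n limit under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unimodal maximum likelihood estimator (MLE) based on an i.i.d. sample from an arbitrary probability mass function (pmf) on the integers. Its limit distribution was known when the true pmf is unimodal and has a finite logarithmic moment. We assume neither. We show that the set of Kullback–Leibler projections is finite and non-empty, and that the MLE approaches it almost surely. If the support is known, the MLE always has a root-$n$ weak limit in $\ell_k$, $2\le k\le\infty$, around a randomly selected projection. If the support is estimated, convergence can be arbitrarily slow. We prove that the same limit then holds if and only if the $\ell_k$ norm of the MLE over the values observed exactly once is $o_p(n^{-1/2})$. We give an equivalent deterministic condition, which every unimodal pmf satisfies, and we characterize slower polynomial rates in the same way. For unimodal pmfs we also prove a conjecture of Balabdaoui and Jankowski on weighted supremum norms.

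## 1 Introduction

A shape constraint is seldom exactly true. Counts and rounded measurements, for example, may favour some values over their neighbours throughout the tail. It is therefore important to know how a constrained estimator behaves outside its model.

Balabdaoui and Jankowski (2016), BJ below, introduced the MLE $\hat p_n$ of a unimodal pmf whose support is estimated by the set of observed values. Their main result, Theorem 5.1, gives the weak limit of $\sqrt n(\hat p_n-p)$ in $\ell_k$, $2\le k\le\infty$, when the true pmf $p$ is unimodal and
$$\sum_{i\ne0}p_i\log|i|<\infty. \tag{1.1}$$
Under (1.1) they also prove consistency for the set of Kullback–Leibler (KL) projections. They leave the misspecified limit aside, suggesting that it could be derived under further restrictions on $p$.

For monotone pmfs, well-specified limits are due to Jankowski and Wellner (2009), and Anevski and Pastukhov (2017) extend them to pre-ordered sets. Under misspecification, Patilea (2001) and Jankowski (2014) treat the Grenander density estimator, and Balabdaoui et al. (2013) obtain pointwise limits for the discrete log-concave MLE. In these problems the projection is unique, and the estimator does not skip unobserved points.

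Here we determine exactly which restriction on $p$ is needed. With known support there is none. With estimated support, the projection may put substantial mass on points that are too rare to be seen. We show that the resulting error is governed by the values seen exactly once, and we turn this into a necessary and sufficient condition on $p$. The theorem of BJ follows as a special case, without (1.1). Using singletons to measure what has not been seen is an idea that goes back to Good (1953).

Section 2 defines the estimators, and Section 3 treats projections and consistency. The main result, Theorem 4.2, is in Section 4. Section 5 settles the conjecture in Remark 6.2 of BJ. Proofs are collected in the Appendices.

## 2 Maximum likelihood estimation

### 2.1 Known and estimated support

As in BJ, the support can be listed in increasing order by integers, and only this order matters. We therefore take it to be an interval $K\subset\mathbb Z$ containing $0$, with $p_i>0$ for $i\in K$. Let $N_i$ count the occurrences of $i$ among $n$ independent draws from $p$. Put $\bar p_n=N/n$, $S_n=\{i:N_i>0\}$ and $Z_i=1\{N_i>0\}$.

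For $A\subset K$, let $\mathcal U_\kappa(A)$ consist of the pmfs that vanish off $A$, are non-decreasing along $A\cap(-\infty,\kappa)$, and are non-increasing along $A\cap[\kappa,\infty)$. The unimodal class is $\mathcal U(A)=\bigcup_\kappa\mathcal U_\kappa(A)$. We write $\hat p_n$ for a maximizer of the likelihood over $\mathcal U(S_n)$, and $\tilde p_n$ for a maximizer over $\mathcal U(K)$. Ties may be broken by any measurable rule. We need existence only for large $n$, where it follows from Lemmas A.1 and A.2.

### 2.2 The shape operators

Let $J$ be a finite set of integers or a right half-line, carrying data $v$ and weights $w>0$. If $J$ is infinite, assume that $v\ge0$ is summable and that $v_i/w_i$ converges to its infimum. Write $v[a,b]$ for the sum of $v$ over $J\cap[a,b]$. The antitonic regression $f=\operatorname{anti}_w[v]$ is
$$f_i=\min_{a\le i}\ \sup_{b\ge i}\ \frac{v[a,b]}{w[a,b]},\qquad a,b,i\in J. \tag{2.1}$$
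It has the following properties.

**(P1)** It is the only non-increasing sequence for which $J$ splits into finite intervals, called blocks, such that $f$ is constant on each block, and $M(x)=\sum_{i\le x}(w_if_i-v_i)$ is non-negative and vanishes at the end of each block.

**(P2)** If $i$ lies in the block $[a,b]$, then $v[a',b]\ge f_i\,w[a',b]$ for $a'\le i$, and $v[a,b']\le f_i\,w[a,b']$ for $b'\ge i$.

**(P3)** Cut $J$ after $x$. If the regressions of the two parts join to a non-increasing sequence, that sequence is $f$. If $f$ jumps after $x$, it arises in this way. Hence $f$ jumps after $x$ if and only if
$$\min_{a\le x}\frac{v[a,x]}{w[a,x]}>\sup_{b>x}\frac{v(x,b]}{w(x,b]}. \tag{2.2}$$

For finite $J$ these facts are classical (Robertson et al., 1988, Chapter 1). On a half-line, our assumption ensures that $\sup_b v[a,b]/w[a,b]$ is attained. Ending the first block at a maximizing $b$, and repeating, gives a sequence as in (P1). Then (P1) implies (P2), (P2) implies (2.1), and (P3) follows from uniqueness.

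We omit $w$ when $w\equiv1$, and write $\operatorname{iso}_w$ for the mirror image of $\operatorname{anti}_w$. The operator $\operatorname{uni}^A_\kappa$ applies iso on $A\cap(-\infty,\kappa)$ and anti on $A\cap[\kappa,\infty)$, and returns zero off $A$. Set $q^\kappa=\operatorname{uni}^K_\kappa[p]$. Finally, $\operatorname{uni}[z]$ denotes a least squares projection of a finite vector $z$ on the unimodal vectors.

## 3 The Kullback–Leibler projection and consistency

Following Patilea (2001) and BJ, we call a positive $q\in\mathcal U(K)$ a KL projection of $p$ if
$$\sum_i p_i\log(q_i/h_i)\in[0,\infty]\qquad\text{for all }h\in\mathcal U(K).$$
Let $\mathcal Q$ be the set of projections. The next two results remove (1.1) from Theorems 4.2 and 4.4 of BJ.

**Theorem 3.1.** *For every $p$, the set $\mathcal Q$ is finite and non-empty, and its elements agree with $q^0$ outside a finite set. If $p$ is unimodal, then $\mathcal Q=\{p\}$.*

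Let $\hat q_n$ and $\tilde q_n$ be elements of $\mathcal Q$ nearest in $\ell_1$ to $\hat p_n$ and $\tilde p_n$, respectively.

**Theorem 3.2.** *For every $p$, both $\|\hat p_n-\hat q_n\|_1$ and $\|\tilde p_n-\tilde q_n\|_1$ tend to zero almost surely.*

When (1.1) fails, every unimodal pmf has expected log-likelihood $-\infty$ (BJ, Proposition 4.3). We avoid this difficulty by comparing each candidate with a modification of itself.

## 4 Global asymptotics

### 4.1 The limit process

Let $\mathbb W$ be the centred Gaussian sequence with covariance $p_i\delta_{ij}-p_ip_j$. Fix $q\in\mathcal Q$, let $\mathcal M$ be its set of modes, and let $F$ and $Q$ be the distribution functions of $p$ and $q$. We define $\varphi_q[z]$ separately on each maximal interval $L$ on which $q$ is constant.

- If $L=\mathcal M$, it is $\operatorname{uni}[z|_L]$.
- If $L$ is to the right of $\mathcal M$, it is the least squares projection of $z|_L$ on the non-increasing vectors $u$ that satisfy $u_x=u_{x+1}$ whenever $Q(x)\ne F(x)$.
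- If $L$ is to the left of $\mathcal M$, it is the same with non-decreasing vectors.

For unimodal $p$, the operator $\varphi_p$ is that of BJ. The restriction on the jumps is the discrete form of the one in Jankowski (2014, Theorem 2.4). To allow for several projections, put
$$q^*=\operatorname*{argmax}_{q\in\mathcal Q}\ \sum_i\mathbb W_i\log(q_i/q_i^0).$$
The sum has finitely many non-zero terms. We show that $q^*$ and $\varphi_{q^*}[\mathbb W]$ are almost surely unique. For $k=\infty$, we work in the separable subspace of $\ell_\infty$ formed by the null sequences.

**Theorem 4.1.** *For every $p$ and every $2\le k\le\infty$,*
$$\big(\tilde q_n,\sqrt n(\tilde p_n-\tilde q_n)\big)\Rightarrow\big(q^*,\varphi_{q^*}[\mathbb W]\big)\quad\text{in }\mathcal Q\times\ell_k.$$
*The pair $\big(\hat q_n,\sqrt n(\hat p_n-\hat q_n)\big)$ has the same limit in the sense of finite-dimensional distributions.*

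For instance, take $p=(\frac16,\frac14,\frac16,\frac14,\frac16)$ on $\{-2,\dots,2\}$, for which BJ observe two limit points in simulations. Here $q^*$ has its mode at $-1$ exactly when $\mathbb W_{-1}>\mathbb W_1$. On that event, the limit is $\mathbb W$ with coordinates $0$ and $1$ replaced by their average.

### 4.2 When the support is estimated

Put
$$w^n_i=\min(1,np_i),\qquad R_n=\{i:np_i<1\}.$$
Let $f^n$ equal $\operatorname{anti}_{w^n}[p]$ on $K\cap[0,\infty)$ and $\operatorname{iso}_{w^n}[p]$ on $K\cap(-\infty,0)$. This deterministic sequence is given explicitly by (2.1). It weights each point roughly by its chance of being observed. For finite $k$, let
$$\Delta_k(n)=\Big(\sum_{i\in R_n}np_i\,(f^n_i)^k\Big)^{1/k}.$$
For $0<\gamma\le1/2$, condition $C(k,\gamma)$ requires that, as $n\to\infty$,
$$\begin{cases}n^\gamma\Delta_k(n)\to0,&\text{if }2\le k<\infty,\\[4pt] \displaystyle\sum_{i:\,f^n_i>\varepsilon n^{-\gamma}}e^{-np_i}\to0\ \text{ for every }\varepsilon>0,&\text{if }k=\infty.\end{cases}$$

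**Theorem 4.2.** *For every $p$ and every $2\le k\le\infty$, the following are equivalent.*

*(a) $\big(\hat q_n,\sqrt n(\hat p_n-\hat q_n)\big)\Rightarrow\big(q^*,\varphi_{q^*}[\mathbb W]\big)$ in $\mathcal Q\times\ell_k$.*

*(b) $\|\hat p_n1_{\{N=1\}}\|_k=o_p(n^{-1/2})$.*

*(c) $C(k,1/2)$ holds.*

*If they fail, then $\sqrt n(\hat p_n-\hat q_n)$ is not tight in $\ell_k$.*

**Theorem 4.3.** *For every $p$, $2\le k\le\infty$ and $0<\gamma<1/2$,*
$$\|\hat p_n-\hat q_n\|_k=o_p(n^{-\gamma})\iff\|\hat p_n1_{\{N=1\}}\|_k=o_p(n^{-\gamma})\iff C(k,\gamma).$$

The criterion for $k=2$ lies between two simpler conditions.

**Corollary 4.4.** *Let $q\in\mathcal Q$. Then*
$$\sum_i\frac{q_i^2}{p_i}<\infty\quad\Longrightarrow\quad C(2,1/2)\quad\Longrightarrow\quad\sum_{i:\,p_i<t}q_i^2=o(t)\ \text{ as }t\downarrow0. \tag{4.1}$$
*In particular, $\sqrt n(\hat p_n-p)\Rightarrow\varphi_p[\mathbb W]$ in $\ell_k$, $2\le k\le\infty$, for every unimodal $p$.*

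### 4.3 Examples

Let $K=\{0,1,\dots\}$, and let $c$ denote a normalizing constant. Take $p_{2j+1}=c2^{-j}$ and $p_{2j}=c\varepsilon_j$, where $0<\varepsilon_j\le2^{-j}$ is non-increasing. Then $q^0$ averages each pair. On the $j$th pair, (2.1) gives $c2^{-j-1}\le f^n\le\max(c2^{-j},1/n)$. Up to constant factors and an additive $o(1/n)$, therefore, $\Delta_2(n)^2$ equals $\sum_{j:\,nc\varepsilon_j<1}n\varepsilon_j4^{-j}$.

- If $\varepsilon_j=2^{-\alpha j}$ with $\alpha\ge1$, this sum has order $n^{-2/\alpha}$. The limit theorem for $\hat p_n$ holds in $\ell_2$ exactly when $\alpha<2$.
- If $\varepsilon_j=(j+1)4^{-j}$, the sum has order $1/(n\log n)$, while $\sum q_i^2/p_i=\infty$. So the first implication in (4.1) cannot be reversed.
- Given $r_n\downarrow0$, choose $n_j\uparrow\infty$ with $r_{n_j}\le4^{-j}$, and put $\varepsilon_j=4^{-j}/n_j$. At sample size $n_j$, the point $2j$ is unobserved with probability tending to one, and the error there is then at least $c2^{-j-1}$. Thus $\|\hat p_n-\hat q_n\|_\infty$ is not $O_p(r_n)$, although $p$ has exponential tails.

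The second implication in (4.1) cannot be reversed either. Build $p$ from consecutive groups $B_j$, $j\ge1$, where $B_j$ has $2^j$ points of mass $cj^{-7/2}2^{-j}$ followed by one point of mass $cj^{-2}$. Then $q^0\asymp j^{-2}2^{-j}$ on $B_j$, which gives the last condition in (4.1). Let $B_l$ be the first group meeting $R_n$, so that $n\asymp l^{7/2}2^l$. For $j\le2l$, the last mass in $B_j$ divided by the total $w^n$-weight of $B_j$ is at least a constant times $l^{3/2}/n$. By (2.1), so is $f^n$ on these groups. Hence $n\Delta_2(n)^2\gtrsim l^3\sum_{j=l}^{2l}j^{-7/2}\to\infty$.

## 5 Global confidence bands of varying width

The variable-width bands of BJ rest on their Proposition 6.1, which assumes finite support. Their Remark 6.2 conjectures the following extension.

**Proposition 5.1.** *If $p$ is unimodal and $0\le\beta<1/2$, then*
$$\max_{i\in S_n}\frac{\sqrt n\,|\hat p_n(i)-p_i|}{\hat p_n(i)^\beta}\ \Rightarrow\ \Big\|\frac{\varphi_p[\mathbb W]}{p^\beta}\Big\|_\infty\le\Big\|\frac{\mathbb W}{p^\beta}\Big\|_\infty<\infty .$$

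The condition $\sum p_i^{1-2\beta}<\infty$, discussed in that remark, is not needed.

# Appendices

## A Proofs and technical details

### A.1 Proofs from Section 3

Below, $A$ is finite or equal to $K$, and likelihood sums run over the support of $v$. The inequality in the first lemma is in BJ (Theorem 4.1).

**Lemma A.1.** *Let $v$ be a pmf on $A$ and $g=\operatorname{uni}^A_\kappa[v]$. Then $g\in\mathcal U_\kappa(A)$, and $\sum v_i\log(h_i/g_i)\le0$ for all $h\in\mathcal U_\kappa(A)$, with equality only if $h=g$.*

*Proof.* By (P1), $g$ is a pmf that is positive wherever $v$ is. Summation by parts gives $\sum vh\le\sum gh$ on each block, so $\sum vh/g\le1$. Now use $\log s\le s-1$.

Equality forces $h=g$ on the support of $v$. A block with $g>0$ has $v\ge g$ at its end farthest from $\kappa$, so $h\ge g$ on that block by monotonicity. Since both are pmfs, $h=g$. □

**Lemma A.2.** *There is an integer $m_0$, depending only on $p$, with the following property. Put $K_0=K\cap[-m_0,m_0]$. Let $A\supset K_0$, and let $v$ be a pmf on $A$ with $\|v-p\|_1\le p_0/4$. If $h\in\mathcal U(A)$ is positive on the support of $v$ and has a mode outside $K_0$, then $\sum v_i\log(h_i/g_i)\le-1$ for some $g\in\mathcal U_0(A)$.*

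*Proof.* Choose $m_0\ge2$ such that $\sum_{|i|>m_0/2}p_i\le p_0/4$ and $(p_0/2)\log(m_0/2)\ge1+\log4$. By symmetry, suppose that $h$ has a mode $\kappa>m_0$. Put $m=|A\cap[0,\kappa]|>m_0$.

The set $H=\{h>2/m\}$ has fewer than $m/2$ points. If it contained some $i\le m/2$, it would contain $A\cap[i,\kappa]$, which has at least $m/2$ points. Hence $H\subset(m/2,\infty)$, and $v_0-v(H)\ge p_0/2$.

Define a sequence on $A$ equal to $1$ at $0$, to $2/m$ on $(0,\kappa]$, and to $\min(h,2/m)$ elsewhere. It is unimodal with mode $0$ and has mass at most $4$. Let $g$ be its normalization. Then $h/g$ is at most $4(2/m)$ at $0$, at most $4(m/2)$ on $H$, and at most $4$ elsewhere. Thus
$$\sum v_i\log(h_i/g_i)\le\log4-\{v_0-v(H)\}\log(m/2)\le-1.\qquad\square$$

As in Jankowski and Wellner (2009) and BJ, we separate a finite central part from the tails. A *window* is an interval $I=[y,x]$ chosen as follows. If $K$ is bounded above, $x=\max K$. Otherwise $x>m_0$, and $q^{-m_0}$ jumps after $x$. The left end is chosen in the mirrored way, using $q^{m_0}$. Windows exhaust $K$, because each $q^\kappa$ is positive and summable.

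We write $J=K\cap(x,\infty)$ for the right tail and $\tau=p(J)$ for its mass. All statements about $J$ have mirrored versions for the left tail, and empty tails are ignored. Let $\hat f$ be the antitonic regression of $\bar p_n$ along $S_n\cap J$, extended by zero.

**Lemma A.3.** *Fix a window $I$ and $\kappa\in K_0$.*

*(i) $q^\kappa$ equals $\operatorname{uni}^I_\kappa[p]$ on $I$ and $\operatorname{anti}[p|_J]$ on $J$.*

*(ii) Let $A=K$ or $A=S_n$. Almost surely, for large $n$, $\operatorname{uni}^A_\kappa[\bar p_n]$ equals $\operatorname{uni}^I_\kappa[\bar p_n]$ on $I$ and $\operatorname{anti}[\bar p_n|_{A\cap J}]$ on $A\cap J$.*

*(iii) For large $n$, $f^n$ equals $q^0$ on $I$ and $\operatorname{anti}_{w^n}[p|_J]$ on $J$.*

*Proof.* Inequality (2.2) holds for $p$ with unit weights and $a\in K\cap[-m_0,x]$. It therefore holds for smaller ranges of $a$, which proves (i).

Choose an integer $L$ such that $1/L$ is smaller than the left side of this inequality. Eventually every point of $I\cup(x,x+L]$ is observed and has $w^n_i=1$. In the settings of (ii) and (iii), the ratios in (2.2) with $b>x+L$ are then at most $1/L$. The finitely many other ratios converge to those of (i). So (2.2) persists, and (P3) applies. □

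*Proof of Theorem 3.1.* Put $\Lambda(h)=\sum p_i\log(h_i/q_i^0)$, with $\Lambda(h)=-\infty$ if $h$ has a zero in $K$. For $\kappa\in K_0$, the value $\Lambda(q^\kappa)$ is a finite sum, by Lemma A.3(i).

If $h\in\mathcal U_\kappa(K)$ with $\kappa\in K_0$, Lemma A.1 gives $\Lambda(h)\le\Lambda(q^\kappa)$, with equality only for $h=q^\kappa$. If $h$ has a mode outside $K_0$, Lemmas A.2 and A.1 give $\Lambda(h)\le-1<\Lambda(q^0)$. Thus $\Lambda$ is well defined on $\mathcal U(K)$ with values in $[-\infty,\infty)$, and its maximizers are the best of the finitely many $q^\kappa$, $\kappa\in K_0$.

These maximizers are projections. Conversely, a projection $q$ has $\Lambda(q)\ge0$, so $\Lambda(q)$ is finite and $q$ maximizes $\Lambda$. The last assertion follows from Gibbs' inequality. □

*Proof of Theorem 3.2.* Almost surely $\|\bar p_n-p\|_1\to0$. Fix a window $I$. By the three lemmas, for large $n$ either MLE has the form $\operatorname{uni}^A_\kappa[\bar p_n]$, where $\kappa\in K_0$ maximizes
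$$L_n(\kappa)=\sum_{i\in I}\bar p_n(i)\log\operatorname{uni}^I_\kappa[\bar p_n](i).$$
This converges to $\Lambda(q^\kappa)$ plus a constant. So eventually every maximizing $\kappa$ has $q^\kappa\in\mathcal Q$.

Applying Lemma A.3 to all windows shows that $\operatorname{uni}^A_\kappa[\bar p_n]\to q^\kappa$ pointwise for each $\kappa\in K_0$. Scheffé's lemma gives convergence in $\ell_1$. □

### A.2 Proof of Theorem 4.1

**1. The modal region.** Let $q\in\mathcal Q$ have modal region $\mathcal M$. The proof of Theorem 3.1 shows that $\mathcal M\subset K_0$ and that $q=q^m$ for every $m\in\mathcal M$. By (P1), $q_m\ge p_m$ for each such $m$. Taking $m=\min\mathcal M$, (P1) also gives $\sum_{\mathcal M}(q-p)=0$. Hence $p=q$ on $\mathcal M$.

If $\kappa\in K_0$ and $q^\kappa=q$, then $\min\mathcal M\le\kappa\le\max\mathcal M+1$ and $Q(\kappa-1)=F(\kappa-1)$.

**2. Uniqueness.** For distinct $q,q'\in\mathcal Q$, the variable $\sum\mathbb W_i\log(q_i/q_i')$ is normal with variance $\operatorname{var}_p\{\log(q/q')\}>0$. So $q^*$ is almost surely unique.

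For uni we argue as in BJ (Lemma B.5). Write $W=\mathbb W|_{\mathcal M}$. Two distinct minimizers would give $W^T(\Pi-\Pi')W=0$, where $\Pi\ne\Pi'$ belong to the finite set of orthogonal projections that average over intervals. The matrix $\Pi-\Pi'$ annihilates constants, and the centred version of $W$ has a density on the hyperplane of zero sum. This event therefore has probability zero.

**3. Local form of the fit.** Fix a window $I$, and let $q^\kappa=q\in\mathcal Q$. We claim that for all sufficiently small $z\in\mathbb R^I$,
$$\operatorname{uni}^I_\kappa[p+z]=q+u^\kappa,\qquad u^\kappa=\begin{cases}\operatorname{uni}^{\mathcal M}_\kappa[z]&\text{on }\mathcal M,\\ \varphi_q[z]&\text{on }I\setminus\mathcal M.\end{cases}$$
We verify (P1) to the right of $\kappa$; the left is symmetric. On an interval of constancy to the right of $\mathcal M$, the vector $u^\kappa$ is a weighted antitonic regression of the sums of $z$ between successive points where $Q=F$. Hence $\|u^\kappa\|_\infty\le\|z\|_\infty$, and $q+u^\kappa$ is non-increasing for small $z$. The partial sums in (P1) are
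$$(Q-F)(x)+\sum_{i=\kappa}^x(u^\kappa_i-z_i).$$
Where $Q(x)>F(x)$, this is positive for small $z$, and $q+u^\kappa$ has no jump. Where $Q(x)=F(x)$, it is non-negative, and it vanishes at jumps and at the end of $I$, by (P1) on each interval of constancy. This proves the claim.

**4. Selection of $\kappa$.** Take $z=(\bar p_n-p)|_I$. The fit preserves block sums, so $L_n(\kappa)=\sum_I(q+u^\kappa)\log(q+u^\kappa)$. On each interval of constancy of $q$, the sums of $q$ and $p$ agree, as do those of $u^\kappa$ and $z$. A Taylor expansion gives
$$L_n(\kappa)=\sum_Ip\log q+\sum_Iz+\sum_Iz\log q+\frac12\sum_I\frac{(u^\kappa)^2}{q}+O(\|z\|_2^3).$$
The first two terms are the same for all $q\in\mathcal Q$.

By the central limit theorem and Skorokhod's representation, suppose that $\sqrt n z\to\mathbb W|_I$ almost surely. The third term forces $q^\kappa=q^*$ for every maximizer $\kappa$, once $n$ is large. Among these $\kappa$, the fourth term varies only through $\|\operatorname{uni}^{\mathcal M}_\kappa[z]\|_2^2$, and every $\kappa\in\mathcal M$ competes. By Pythagoras' identity for cones, every maximizer eventually minimizes $\|\mathbb W|_{\mathcal M}-\operatorname{uni}^{\mathcal M}_\kappa[\mathbb W]\|_2$. Step 2 then gives $\sqrt n u^\kappa\to\varphi_{q^*}[\mathbb W]|_I$. This proves the finite-dimensional convergence for both estimators.

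**5. The tails.** By Lemmas A.3 and B.1, eventually $\|(\tilde p_n-\tilde q_n)1_J\|_2\le\|(\bar p_n-p)1_J\|_2$. Moreover,
$$nE\|(\bar p_n-p)1_J\|_2^2\le\tau, \tag{A.1}$$
and $E\|\varphi_{q^*}[\mathbb W]1_J\|_2^2\le E\|\mathbb W1_J\|_2^2\le\tau$. Convergence on each window, together with uniformly negligible tails, gives convergence in $\ell_2$ (Billingsley, 1999, Theorem 3.2), and hence in $\ell_k$. □

### A.3 Proofs of Theorems 4.2 and 4.3

**Proposition A.4.** *For $2\le k\le\infty$ and $0<\gamma\le1/2$, the following are equivalent.*

*(T) For all $\varepsilon>0$, $\ \lim_{I\uparrow K}\limsup_nP\big(n^\gamma\|(\hat p_n-q^0)1_{K\setminus I}\|_k>\varepsilon\big)=0$.*

*(S) $\|\hat p_n1_{\{N=1\}}\|_k=o_p(n^{-\gamma})$.*

*(C) $C(k,\gamma)$ holds.*

Both theorems follow from this proposition. For $\gamma=1/2$, tightness implies (T), since compact sets have uniformly small tails. In turn, (T) and Theorem 4.1 imply statement (a), as in Step 5. For $\gamma<1/2$, the error on each window is $O_p(n^{-1/2})$, so (T) is equivalent to $\|\hat p_n-\hat q_n\|_k=o_p(n^{-\gamma})$.

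In the proof we write $q=q^0$, $w=w^n$ and $f=f^n$, and we treat only the right side of $K$.

**Proof that (T) implies (S).** Eventually each point of a fixed window is observed at least twice. Since $\hat p_n$ vanishes at unobserved points, (T) gives $\|q1_{\{N=0\}}\|_k=o_p(n^{-\gamma})$.

A value observed exactly once is absent from the first or the second half of the sample. Applying the last bound to each half gives $\|q1_{\{N=1\}}\|_k=o_p(n^{-\gamma})$. A second use of (T) yields (S). □

**Proof that (S) implies (C).** We use one observation twice. If $b$ is the end of the block of $f$ containing $i$, then
$$f_i>1/n\quad\Longrightarrow\quad w[i,b]\ge1. \tag{A.2}$$
Indeed, (P2) gives $np[i,b]>w[i,b]$, so some point of $[i,b]$ has weight one.

*Step 1: a truncated criterion.* Let $\psi(s)=\min(1,s^k)$ if $k<\infty$. If $k=\infty$, let $\psi(s)=1\{s>\varepsilon\}$ for an arbitrary $\varepsilon>0$. We claim that
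$$\sum_{i\ge0}np_ie^{-np_i}\psi(n^\gamma f_i)\to0. \tag{A.3}$$
Any fixed finite set of indices contributes $o(1)$. Since $\psi(s)\le Cs^2$, the indices with $f_i\le2\max(p_i,1/n)$ contribute at most
$$4C\sum_ip_ie^{-np_i}\max(np_i,1)^2,$$
which tends to zero by dominated convergence.

Suppose that the upper limit in (A.3) exceeds some $\eta\in(0,1)$. Fix a window with $\tau\le\eta/32$, and put $U=\{i\in J:f_i>2\max(p_i,1/n)\}$. The contribution $\mu$ of $U$ to (A.3) is at least $\eta$ for infinitely many $n$. Take such an $n$, large enough for Lemma A.3(iii).

By Lemma B.2, we may replace the counts in $J$ by independent Poisson variables, changing probabilities by at most $\tau$. Then
$$Y=\sum_{i\in U}1\{N_i=1\}\psi(n^\gamma f_i)$$
has mean $\mu$ and variance at most $\mu$. The Paley–Zygmund inequality gives $P(Y\ge\mu/2)\ge\mu/\{4(1+\mu)\}\ge\eta/8$.

Fix $i\in U$, let $b$ be the end of its block, and let primes denote sums omitting $i$. For $a\in J$ with $a\le i$, (P2) and (A.2) give
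$$p'[a,b]\ge f_iw[a,b]-f_i/2\ge f_iw[a,b]/2.$$
Let $r\ge5$. By Lemma B.3, there is an event independent of $N_i$, of probability at least $1-32/r$, on which
$$1+N'[a,b]\ge np'[a,b]/r\quad\text{and}\quad1+Z'[a,b]\le r\,w[a,b]$$
for all such $a$. If also $N_i=1$, then (2.1) gives $\hat f_i\ge f_i/(2r^2)$.

Let $Y'$ be the part of $Y$ coming from indices with $\hat f_i<f_i/(2r^2)$. We have shown that $EY'\le32\mu/r$. For $r=4096/\eta$, it follows that $P(Y'\ge\mu/4)\le\eta/32$. Hence, in the original model, with probability at least $\eta/16$,
$$\sum_{i\in J}1\{N_i=1\}\,\psi(2r^2n^\gamma\hat f_i)\ge\eta/4 .$$
Since $\hat p_n=\hat f$ on $J$ with probability tending to one, this contradicts (S). So (A.3) holds.

*Step 2: removing the truncation.* Fix $\varepsilon>0$, and put $H_n=\{i\ge0:f_i^n>\varepsilon n^{-\gamma}\}$. For every $k$, (A.3) implies
$$\eta_n:=\sum_{i\in H_n\cap R_n}np_i\to0.$$
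Choose $n_0$ such that $\eta_n\le2^\gamma-1$ and $\varepsilon n^{-\gamma}\ge1/n$ for all $n\ge n_0$.

Let $n\ge n_0$ and $i\in H_n$, and let $b$ be the end of the block of $i$. Then $[0,b]\subset H_n$. We also have
$$0\le w^{2n}-w^n\le w^n1_{R_n}. \tag{A.4}$$
With (A.2), this gives $w^{2n}[a,b]\le(1+\eta_n)w^n[a,b]$ for $0\le a\le i$. By (P2) and (2.1), $f_i^{2n}\ge f_i^n/(1+\eta_n)$. Therefore $H_n\subset H_{2n}$.

Suppose that $i\in H_n\cap R_n$. Choose $m=2^jn$ with $1/2\le mp_i<1$. Then $i\in H_m\cap R_m$, so $\eta_m\ge1/2>2^\gamma-1$, a contradiction. Thus $H_n\cap R_n$ is empty for $n\ge n_0$.

For $k=\infty$, we now have $np_i\ge1$ on $H_n$, and (A.3) gives (C). For finite $k$, take $\varepsilon=1$. On $R_n$ we then have $\psi(n^\gamma f_i)=(n^\gamma f_i)^k$ and $e^{-np_i}\ge e^{-1}$, so (A.3) again gives (C). □

**Proof that (C) implies (T).** Fix a window, restrict all sequences to $J$, and take $n$ large. Let $g$ be the antitonic regression of $p$ along $S_n\cap J$, extended by zero. Lemma B.1 gives $\|\hat f-g\|_k\le\|\hat f-g\|_2\le\|\bar p_n-p\|_2$. In view of (A.1), it suffices to prove
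$$\limsup_nP\big(n^\gamma\|g-q\|_k>\varepsilon\big)\le\tau\qquad\text{for all }\varepsilon>0. \tag{A.5}$$

*Step 1: deterministic bounds for finite $k$.* By (2.1), $f^n\ge f^{2n}\ge q$. By Lemma A.3(iii), $f^n\to q$ pointwise. Write $\|u\|_{k,w}^k=\sum w|u|^k$. Lemma B.1 and (A.4) give $\|f^n-f^{2n}\|_{k,w^n}\le\Delta_k(n)$. The weights increase with $n$, so the triangle inequality and Fatou's lemma yield
$$\|f-q\|_{k,w}\le\sum_{j\ge0}\Delta_k(2^jn)=o(n^{-\gamma}). \tag{A.6}$$
Each $i\in R_n$ satisfies $1/2\le2^jnp_i<1$ for some $j\ge0$. Hence $\sum_{R_n}q^k\le2\sum_j\Delta_k(2^jn)^k$, and by monotonicity
$$B(t):=\sum_{p_i<t}q_i^k=o(t^{\gamma k})\qquad(t\downarrow0). \tag{A.7}$$
As $B$ is bounded, dominated convergence gives $\sum e^{-np}q^k=\int_0^\infty B(s/n)e^{-s}\,ds=o(n^{-\gamma k})$. We combine this with (A.6) and the bounds $EZ_i\le w_i$ and $P(Z_i=0)\le e^{-np_i}$ to obtain
$$\sum we^{-np}f^k=o(n^{-\gamma k}),\qquad E\|Zf-q\|_k^k=o(n^{-\gamma k}). \tag{A.8}$$

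*Step 2: comparison of $g$ with $Zf$ for finite $k$.* Let $\sigma_1<\dots<\sigma_d$ be the observed points of $J$. If there are none, then $g=Zf=0$. Let $G_0,\dots,G_d$ be the possibly empty runs of unobserved points before, between and after them.

Let $M$ be the function in (P1) for $f$. For $1\le j<d$, choose $x_j\in[\sigma_j,\sigma_{j+1})$, taking a point after which $f$ jumps whenever $f_{\sigma_j}>f_{\sigma_{j+1}}$. Put $x_0=\min J-1$ and $x_d=\infty$, so that $M(x_0)=M(x_d)=0$. Define
$$y_j=f_{\sigma_j}-M(x_j)+M(x_{j-1}).$$
The partial sums of $f_{\sigma_j}-y_j$ are $M(x_j)$. By (P1), therefore, $(f_{\sigma_j})_j=\operatorname{anti}[y]$. Furthermore,
$$p_{\sigma_j}-y_j=-(1-w_{\sigma_j})f_{\sigma_j}+\sum_{i\in(x_{j-1},x_j],\ i\ne\sigma_j}(w_if_i-p_i),$$
and the last sum runs over a subset of $G_{j-1}\cup G_j$. Put $h=f+p/w=f+\max(p,1/n)$. Lemma B.1 with unit weights gives
$$\|g-Zf\|_k\le\|Zf1_{R_n}\|_k+2V^{1/k},\qquad V=\sum_j\Big(\sum_{i\in G_j}w_ih_i\Big)^k .$$
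The first term has $k$th moment at most $\Delta_k(n)^k$.

For unobserved $i$, let $T_i$ be the total weight of the run containing $i$, and set $T_i=0$ otherwise. Hölder's inequality gives $V\le\sum_iw_ih_i^kT_i^{k-1}$. If $T_i>1+2s$, then $i$ is unobserved, and so is the shortest adjacent interval of weight exceeding $s$ on one of its two sides. A fixed set $D$ is unobserved with probability at most $e^{-np(D)}$, and $np\ge w$. Hence
$$P(T_i>0)\le e^{-np_i},\qquad P(T_i>1+2s)\le2e^{-np_i-s}\quad(s\ge0).$$
It follows that $ET_i^{k-1}\le C_ke^{-np_i}$, and
$$EV\le C_k'\sum we^{-np}f^k+C_k'\,n^{1-k}\sum pe^{-np}\max(np,1)^{k-1}=o(n^{-\gamma k}).$$
Here we used (A.8), dominated convergence, and $k-1\ge\gamma k$. Together with (A.8), this gives $\|g-q\|_k=o_p(n^{-\gamma})$, and hence (A.5).

*Step 3: the case $k=\infty$.* Fix $r\ge5$, and put $\delta=\varepsilon n^{-\gamma}/(2r)$. For large $n$, the set $H=\{i\in J:f_i>\delta\}$ is a finite initial segment of $J$. Write $J\setminus H=(t,\infty)$. By (C), $w=1$ on $H$ for large $n$, and $P(H\subset S_n)\to1$. By (P2),
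$$p(t,b]\le\delta\,w(t,b]\qquad(b>t).$$
Since $w\le1$, (P3) now gives $q=f=\operatorname{anti}[p|_H]$ on $H$, and $q\le\delta$ off $H$.

For Poisson counts, $EZ_i\ge w_i/2$. By Lemmas B.2 and B.3, with probability at least $1-16/r-\tau-o(1)$, we therefore have both $H\subset S_n$ and
$$p(t,b]\le2r\delta\,Z(t,b]\qquad\text{for every observed }b>t.$$
On this event we apply (2.1) to $g$.

- For $i\in H$, restricting $b$ to $H$ gives $g_i\ge q_i$. Taking $a$ at the start of the block of $i$ gives $g_i\le\max(q_i,2r\delta)$.
- For observed $i>t$, taking $a$ to be the first observed point after $t$ gives $g_i\le2r\delta$.

Thus $\|g-q\|_\infty\le2r\delta=\varepsilon n^{-\gamma}$. Letting $r\to\infty$ proves (A.5). □

### A.4 Proofs of Corollary 4.4 and Proposition 5.1

*Proof of Corollary 4.4.* By Theorem 3.1 we may replace $q$ by $q^0$. Apply Lemma B.1 on each side of the origin, with $w=w^n$ and $w'\equiv1$. This gives
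$$\Delta_2(n)\le\|f^n-q\|_{2,w}+\|q1_{R_n}\|_{2,w}\le2\Big(\sum_{i\in R_n}\frac{q_i^2}{np_i}\Big)^{1/2},$$
which proves the first implication. The second is (A.7). If $p$ is unimodal, its projection is $p$, and the series in (4.1) equals one. □

*Proof of Proposition 5.1.* Put $\alpha=1/(1+2\beta)\in(1/2,1]$ and $r=1/(\alpha-1/2)\ge2$. Then $1-\alpha\ge\beta$, so $E\sum|\mathbb W_i/p_i^\beta|^r\le C\sum p_i$. Thus $\mathbb W/p^\beta$ is almost surely a null sequence. The operator $\varphi_p$ averages over finite intervals on which $p$ is constant. This gives the stated inequality, and shows that the limit has negligible tails. By Theorem 4.1, it remains to control the statistic on $J$.

For $u,v>0$,
$$\alpha|u-v|\le\max(u,v)^{1-\alpha}|u^\alpha-v^\alpha|\le|u-v|. \tag{A.9}$$
Let $D=\sqrt n\max_{i\in S_n\cap J}|\bar p_n(i)^\alpha-p_i^\alpha|$. Rosenthal's inequality gives $E|N_i-np_i|^r\le C\{np_i+(np_i)^{r/2}\}$. Since $\bar p_n\ge1/n$ on $S_n$, (A.9) yields
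$$ED^r\le C\sum_{i\in J}\frac{np_i+(np_i)^{r/2}}{n^{r/2}\max(p_i,1/n)^{r(1-\alpha)}}\le2C\tau .$$

The sequences $(p^\alpha\pm D/\sqrt n)_+^{1/\alpha}$ are non-increasing on $J$ and enclose $\bar p_n$ on $S_n\cap J$. By (2.1), they also enclose $\hat f$ there. Consider $i\in S_n\cap J$.

- If $\hat f_i\ge p_i/2$, then (A.9) gives $\sqrt n|\hat f_i-p_i|\le4D\hat f_i^{\,\beta}$.
- If $\hat f_i<p_i/2$, then $p_i^\alpha\le4D/\sqrt n$. As $\hat f_i\ge1/n$, we get $\sqrt n|\hat f_i-p_i|/\hat f_i^{\,\beta}\le n^{1/2+\beta}p_i\le(4D)^{1/\alpha}$.

Both bounds tend to zero in probability as $\tau\to0$, uniformly in $n$. Lemma A.3(ii) completes the proof. □

## B Additional technical results

The first lemma extends the usual contraction property of isotonic regression to a change of weights; compare Robertson et al. (1988, Theorem 1.6.1).

**Lemma B.1.** *Let $f=\operatorname{anti}_w[v]$ and $g=\operatorname{anti}_{w'}[v']$, where $w\le w'$. For $2\le k<\infty$,*
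$$\|f-g\|_{k,w}\le\Big\|\frac{v-v'+(w'-w)g}{w}\Big\|_{k,w}.$$

*Proof.* The bounded sequence $\theta=|f-g|^{k-1}\operatorname{sgn}(f-g)$ is non-decreasing on each block of $f$ and non-increasing on each block of $g$. Summation by parts and (P1) give
$$\sum(wf-v)\theta\le0\le\sum(w'g-v')\theta.$$
All these series converge absolutely. Hence $\sum w|f-g|^k\le\sum\{v-v'+(w'-w)g\}\theta$, and Hölder's inequality finishes the proof. □

**Lemma B.2.** *The law of $(N_i)_{i\in J}$ is within total variation distance $\tau=p(J)$ of that of independent Poisson variables with means $np_i$.*

*Proof.* Given their sum, the two vectors have the same multinomial law. The distance between the Binomial$(n,\tau)$ and Poisson$(n\tau)$ laws is at most $\tau$ (Barbour and Hall, 1984, Theorem 1). □

**Lemma B.3.** *Let $V_j$ be the partial sums of independent Poisson or Bernoulli variables, let $m_j=EV_j$, and let $r\ge5$. With probability at least $1-16/r$, for all $j$,*
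$$\max(1,V_j)\ge m_j/r\qquad\text{and}\qquad1+V_j\le r\max(1,m_j).$$

*Proof.* We have $\operatorname{var}V_j\le m_j$. For $l\ge0$, Kolmogorov's inequality shows that $|V_j-m_j|\le2^{l-1}r$ for all $j$ with $m_j<2^{l+1}r$, except with probability $8/(2^lr)$. Summing over $l$, we find that $|V_j-m_j|\le\frac12\max(m_j,r)$ for all $j$, except with probability $16/r$. Both inequalities follow. □
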